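# When Topology Matters at First Order: The Steady State of Penalized Diffusion with Private Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, a diffusion network with doubly-stochastic weights has the same steady-state mean-square deviation (MSD) as a centralized learner, to first order in the step-size $\mu$. We determine what happens to this principle when the agents hold private constraints. We assume smooth strongly convex costs, smooth convex constraints satisfying Slater's condition, quadratic penalties with Lipschitz gradients, and independent data with finite moments. Neither unique multipliers nor strict complementarity is required. For penalty weights of order $\mu^{-\theta}$, $1/2<\theta\le1$, we find the limit law of the rescaled error, and hence the exact first-order MSD. If all Lagrange multipliers induce the same curvature on the critical cone, every network matches the centralized projected gradient method. Otherwise the principle can fail. For $\theta=1$, the network then selects a multiplier by a rule involving the energy of an electrical flow. We give an example with one redundant constraint in which exchanging the positions of two agents multiplies the first-order MSD by an arbitrarily large factor.

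## I. Introduction

Consider a network of agents that minimize the sum of their costs from streaming data, subject to constraints that are each known to one agent only. Towfic and Sayed [1] proposed a projection-free strategy for this task. Each agent takes a stochastic gradient step of constant size $\mu$, takes one step along the gradient of a penalty with weight $\eta=\mu^{-\theta}$, and averages with its neighbors. Their analysis bounds the steady-state error and concludes that it vanishes with $\mu$ when $0<\theta<1$. It does not determine the size of the error, or whether keeping the constraints private costs anything.

For unconstrained problems, both questions have a well-known answer [2], [3]. With $N$ agents and doubly-stochastic weights, every agent attains

$$\mathrm{MSD}=\frac{\mu}{2N}\operatorname{Tr}(H^{-1}R)+o(\mu),\tag{1}$$

where $H$ is the aggregate Hessian and $R$ is the covariance of the aggregate gradient noise. This is also the centralized performance. The topology appears only in higher-order terms [4], [5], and the noise enters only through its covariance.

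In this work we obtain the counterpart of (1) for private constraints. Under the assumptions of Section IV, the results are as follows.

1. For $1/2<\theta\le1$, the error divided by $\sqrt\mu$ converges to the stationary law of a diffusion reflected in the critical cone. For $\theta<1/2$, the MSD is of the larger order $\mu^{2\theta}$, unless the unconstrained minimizer is feasible (Theorem 1).
2. The drift of this diffusion contains a Lagrange multiplier. For $\theta<1$ it is the multiplier of least norm. For $\theta=1$ it depends on the current error and on the network. With symmetric weights it solves an electrical flow problem, up to an explicitly bounded effect of the noise (Theorem 2).
3. If all multipliers induce the same curvature, the network matches the centralized projected method. A converse holds when this condition fails only across agents and the noise is nondegenerate (Theorem 3).
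4. The failure can be large. Two paths that differ only in the order of their agents can have first-order MSDs in an arbitrarily large ratio. Two noise laws with the same covariance can also give different first-order MSDs (Theorem 4).

The mechanism is as follows. Neighboring iterates differ by $O(\mu)$, which is normally negligible next to fluctuations of size $\sqrt\mu$. However, over a distance $\sqrt\mu$, two tangent constraint surfaces also separate by $O(\mu)$. The disagreement between agents therefore decides which constraint resists the gradient of the cost. The curvature of that constraint then supplies the restoring force.

This effect needs linearly dependent active gradients, so it is a degenerate situation. Agents that do not share their constraints cannot rule it out by inspecting their own.

**Notation.** We write $x_+=\max(x,0)$. Dropping an agent index means stacking over the agents. For a stacked vector $x$, $\bar x$ is the average of its blocks and $x_\perp=x-\mathbb 1\otimes\bar x$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. The positive constants $C$ and $c$ do not depend on $\mu$ and may change from line to line.

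## II. Background: Multipliers and Curvature

The problem is

$$\min_{w\in\mathbb R^M}\ J(w)=\sum_{k=1}^NJ_k(w)\quad\text{subject to}\quad g_l(w)\le0,\quad l\in\mathcal L_1\cup\dots\cup\mathcal L_N.\tag{2}$$

The finite sets $\mathcal L_k$ are disjoint, and agent $k$ knows only the constraints in $\mathcal L_k$. An affine equality is written as two inequalities. The assumptions of Section IV are in force throughout.

Let $\mathbb W$ be the feasible set, $w^\star$ the minimizer, and $\mathcal A$ the set of constraints active at $w^\star$. Put

$$s_k=\nabla J_k(w^\star),\qquad s=\sum_ks_k,\qquad n_l=\nabla g_l(w^\star),\qquad G_l=\nabla^2g_l(w^\star).$$

By Slater's condition, the set of multipliers

$$\Lambda=\Big\{\lambda\ge0:\ s+\sum_l\lambda_ln_l=0,\ \ \lambda_l=0\text{ for }l\notin\mathcal A\Big\}$$

is nonempty. Let $\lambda^\dagger$ be its element of least norm. Let $\mathcal S$ be the set of indices at which some multiplier is positive. By convexity, a single multiplier is positive on all of $\mathcal S$.

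Define $\mathcal V=\operatorname{span}\{n_l:l\in\mathcal S\}$ and $\mathcal T=\mathcal V^\perp$. Let $Q$ and $P$ be the orthogonal projections onto $\mathcal V$ and $\mathcal T$. The *critical cone* is

$$\mathbb K=\{h:\ s^{\mathsf T}h\le0,\ n_l^{\mathsf T}h\le0\ (l\in\mathcal A)\}=\{h\in\mathcal T:\ n_l^{\mathsf T}h\le0\ (l\in\mathcal A\setminus\mathcal S)\}.$$

The Hessian of the Lagrangian, as an operator on $\mathcal T$, is

$$H(\lambda)=P\Big(\nabla^2J(w^\star)+\sum_{l\in\mathcal S}\lambda_lG_l\Big)P.$$

Its dependence on $\lambda$ is familiar from sensitivity analysis [6].

**Fact 1.** *There is $h^\circ\in\mathcal T$ with $n_l^{\mathsf T}h^\circ<0$ for all $l\in\mathcal A\setminus\mathcal S$, so $\mathbb K$ has nonempty interior in $\mathcal T$. Moreover, $H(\lambda)$ is bounded on $\Lambda$.*

*Proof.* For $l\in\mathcal A\setminus\mathcal S$, the maximum of $\lambda_l$ over $\Lambda$ is zero. Linear programming duality gives $h\in\mathbb K$ with $n_l^{\mathsf T}h\le-1$. Let $h^\circ$ be the sum of these vectors.

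If $w^{\rm S}$ is a Slater point and $\lambda\in\Lambda$, convexity gives $\sum_l\lambda_l|g_l(w^{\rm S})|\le s^{\mathsf T}(w^{\rm S}-w^\star)$. This bounds the multipliers of the non-affine constraints. ∎

The following condition will separate the two kinds of behavior.

**Condition (C).** $H(\lambda)$ is the same for all $\lambda\in\Lambda$.

Since some multiplier is positive on $\mathcal S$, condition (C) is equivalent to

$$\sum_{l\in\mathcal S}\alpha_ln_l=0\quad\Longrightarrow\quad\sum_{l\in\mathcal S}\alpha_lPG_lP=0.\tag{3}$$

It holds if the multiplier is unique, if all constraints are affine, or if $s=0$. We say that (C) holds *locally* if (3) holds for every $\alpha$ supported on the constraints of a single agent. This is the case when each agent's own active gradients are linearly independent.

## III. Constrained Optimization over Networks

### A. Penalized Diffusion

We use the quadratic penalties $p_k(w)=\frac12\sum_{l\in\mathcal L_k}g_l(w)_+^2$. The adapt-then-combine strategy of [1] is

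$$
\begin{aligned}
\zeta_{k,i}&=w_{k,i-1}-\mu\big[\nabla J_k(w_{k,i-1})+v_{k,i}(w_{k,i-1})\big],\\
\psi_{k,i}&=\zeta_{k,i}-\mu\eta\nabla p_k(\zeta_{k,i}),\\
w_{k,i}&=\sum_ja_{jk}\psi_{j,i},
\end{aligned}\tag{4}
$$

where $v_{k,i}$ is the gradient noise and $A=[a_{jk}]$ is the combination matrix. We take

$$\eta=\gamma\mu^{-\theta},\qquad\gamma>0,\quad0<\theta\le1.$$

The endpoint $\theta=1$ gives a penalty step of fixed size. When $p_k$ is half the squared distance to the local constraint set and $\mu\eta=1$, this step is a local projection, as in [7].

Our benchmark is the centralized method with access to all data and all constraints:

$$w_i=\operatorname{Proj}_{\mathbb W}\Big(w_{i-1}-\frac\mu N\sum_k\big[\nabla J_k(w_{i-1})+v_{k,i}(w_{i-1})\big]\Big).\tag{5}$$

### B. Comparison with Earlier Performance Analyses

MSD expressions for constrained adaptive networks are known for affine equality and subspace constraints [8], [9]. A Gaussian limit for distributed dual averaging under linear constraints is given in [10]. None of these constraints has curvature, so the effect studied here cannot arise.

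For a single learner, Gaussian limits with curved constraints are proved in [11], [12] under nondegeneracy and strict complementarity conditions. Reflected diffusion limits for projected stochastic approximation are classical [13], [14]. Averaging over a fast variable is also classical [14], and it has recently been applied to gradients that jump across a manifold [15].

We use both techniques. Here the fast variable is the way the agents share the constraint force, and its average is what makes the first-order error depend on the network.

## IV. Analysis Setup and Main Assumptions

### A. Main Assumptions

**Assumption 1 (Costs).** Each $J_k$ is $C^2$, and $\nu I\le\nabla^2J_k\le\delta I$ with $\nu>0$.

**Assumption 2 (Constraints).** Each $g_l$ is convex and $C^2$. Some feasible point satisfies all non-affine constraints strictly. For a constant $\delta_p$, each $\nabla p_k$ is $\delta_p$-Lipschitz and $\sum_{l\in\mathcal L_k}\|\nabla g_l(w)\|^2\le\delta_p$ for all $w$. If $\theta=1$, then $\gamma<2/\delta_p$.

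The last requirement is the bound on $\mu\eta$ used in [1].

**Assumption 3 (Network).** $A$ is doubly stochastic and $\rho=\|A-\mathbb 1\mathbb 1^{\mathsf T}/N\|<1$.

**Assumption 4 (Noise).** The random fields $v_i=(v_{1,i},\dots,v_{N,i})$ have zero mean and are i.i.d. over $i$. For every $r<\infty$, $\|v_{k,i}(w^\star)\|_r<\infty$ and $\|v_{k,i}(w)-v_{k,i}(w')\|_r\le C_r\|w-w'\|$.

This covers mean-square-error costs with Gaussian data. The noise may be correlated across agents.

The last two steps of (4) are nonexpansive for small $\mu$. Two runs with the same data therefore contract in mean square by the factor $(1-\mu\nu)^2+C\mu^2$ per iteration. Hence (4) has a unique stationary law with finite second moment, and

$$\mathrm{MSD}_k=\lim_{i\to\infty}\mathbb E\|w_{k,i}-w^\star\|^2$$

exists and does not depend on the initial point. The same holds for (5).

### B. The Load-Sharing Recursion

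For $\theta=1$ we need an auxiliary recursion on $\mathcal V^N$ that does not involve $\mu$. Put

$$u_k(\lambda)=\sum_{l\in\mathcal S\cap\mathcal L_k}\lambda_ln_l,\qquad\omega=\frac2\gamma-\delta_p>0.$$

For a fixed vector $q\ge0$ indexed by $\mathcal S$, define

$$
\begin{aligned}
\xi_{k,i}&=y_{k,i-1}-Q\big[s_k+v_{k,i}(w^\star)\big],\\
\lambda_{l,i}&=\gamma\,(n_l^{\mathsf T}\xi_{k,i}+q_l)_+,\qquad l\in\mathcal S\cap\mathcal L_k,\\
y_{k,i}&=\sum_ja_{jk}\big[\xi_{j,i}-u_j(\lambda_i)\big].
\end{aligned}\tag{6}
$$

This is (4), magnified by $1/\mu$ in the directions of $\mathcal V$, with constraint $l$ shifted by $q_l$. Vectors indexed by $\mathcal S$ are extended by zero.

**Lemma 1 (Mean multiplier).** *There is a Lipschitz monotone map $q\mapsto\hat\lambda(q)\in\Lambda$ such that, for every deterministic $y_0$ and every $n\ge1$,*

$$\Big\|\frac1n\sum_{i=1}^n\mathbb E\lambda_i-\hat\lambda(q)\Big\|\le\frac{C(1+\|y_0\|+\|q\|^2)}{\sqrt n}.\tag{7}$$

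*The vector $\hat\lambda(q)$ is the mean of $\lambda_i$ under an invariant law of (6).*

*Proof.* See Appendix A. ∎

### C. The Limit Diffusion

For $h\in\mathcal T$, put $q_l(h)=\frac12h^{\mathsf T}G_lh$ and

$$b(h)=\begin{cases}H(\lambda^\dagger)\,h,&\theta<1,\\[2pt] H\big(\hat\lambda(q(h))\big)\,h,&\theta=1.\end{cases}\tag{8}$$

Let $\beta$ be a Brownian motion on $\mathcal T$ with covariance $R=\operatorname{Cov}\big(P\sum_kv_{k,i}(w^\star)\big)$. Consider

$$dh_t=-\frac1Nb(h_t)\,dt+\frac1N\,d\beta_t-d\ell_t,\qquad h_t\in\mathbb K.\tag{9}$$

Here $\ell$ is continuous and of locally bounded variation, and $d\ell_t$ lies in the outward normal cone of $\mathbb K\subset\mathcal T$ at $h_t$.

The drift $b$ is locally Lipschitz with linear growth, so (9) has a solution [16]. It is also $N\nu$-strongly monotone. For $\theta=1$, this follows from the convexity of the $q_l$ and Lemma 1:

$$(b(h)-b(h'))^{\mathsf T}(h-h')-N\nu\|h-h'\|^2\ge\big[\hat\lambda(q(h))-\hat\lambda(q(h'))\big]^{\mathsf T}\big[q(h)-q(h')\big]\ge0.$$

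Two solutions driven by the same $\beta$ thus approach each other at rate $e^{-\nu t}$. Second moments stay bounded because $h_t^{\mathsf T}d\ell_t=0$. Hence (9) has a unique stationary law $\pi_b$.

Applying the same coupling to two such drifts gives, in the quadratic Wasserstein distance,

$$W_2(\pi_b,\pi_{b'})\le\frac1{N\nu}\|b-b'\|_{L^2(\pi_{b'})}.\tag{10}$$

## V. Main Results

**Theorem 1 (Steady-state law).** *Let Assumptions 1–4 hold, and let $\mu\to0$.*

*(a) If $1/2<\theta\le1$, then for every agent $k$ the stationary law of $(w_{k,i}-w^\star)/\sqrt\mu$ converges weakly to $\pi_b$, and*

$$\boxed{\ \mathrm{MSD}_k=\mu\int\|h\|^2\,\pi_b(dh)+o(\mu).\ }$$

*(b) If $0<\theta<1/2$ and $s\ne0$, then $\mathrm{MSD}_k=\Theta(\mu^{2\theta})$.*

*Proof.* See Appendix B. ∎

We next identify $\hat\lambda$ for symmetric $A$. Let $L^+$ be the pseudoinverse of $I-A$, acting blockwise. For $\lambda\in\Lambda$, the net forces $f_k(\lambda)=Qs_k+u_k(\lambda)$ sum to zero. Define

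$$\mathcal E(\lambda)=\frac12f(\lambda)^{\mathsf T}L^+f(\lambda)+\frac1{2\gamma}\|\lambda\|^2-\frac12\|u(\lambda)\|^2.$$

The first term is half the power dissipated when currents $f_k$ are injected into a resistor network with conductances $a_{jk}$ [17].

**Theorem 2 (Electrical selection rule).** *Let Assumptions 1–4 hold, with $\theta=1$ and $A$ symmetric. Then*

$$\lambda^{\rm el}(q)=\arg\max_{\lambda\in\Lambda}\ \{\lambda^{\mathsf T}q-\mathcal E(\lambda)\}$$

*is well defined, and*

$$\|\hat\lambda(q)-\lambda^{\rm el}(q)\|^2\le\frac{\sigma_{\mathcal V}^2}{\omega},\qquad\sigma_{\mathcal V}^2=\sum_k\mathbb E\|Qv_{k,i}(w^\star)\|^2.\tag{11}$$

*Proof.* Along $\Lambda$, increments of $u(\lambda)$ have zero block sum, and $L^+\ge I/2$ on such vectors. Also $\|u(\alpha)\|^2\le\delta_p\|\alpha\|^2$ for every $\alpha$. Hence $\mathcal E$ is $\omega/2$-strongly convex on $\Lambda$.

Let $\lambda$ be the maximizer, and evaluate $u$ and $f$ there. The optimality conditions give $z\in\mathcal V$ with

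$$\lambda_l=\gamma\big(q_l+n_l^{\mathsf T}[z-(L^+f)_k+u_k]\big)_+,\qquad l\in\mathcal S\cap\mathcal L_k.$$

Substitution shows that $y^\circ=\mathbb 1\otimes z-L^+f+f$ is a fixed point of the noiseless version of (6), with multiplier $\lambda$. Comparing (6) with this fixed point through inequality (14) of Appendix A gives

$$\mathbb E\|y_i-y^\circ\|^2\le\mathbb E\|y_{i-1}-y^\circ\|^2+\sigma_{\mathcal V}^2-\omega\,\mathbb E\|\lambda_i-\lambda\|^2.$$

Average over $i$, and apply Jensen's inequality and (7). ∎

**Theorem 3 (When the network matters).** *Let Assumptions 1–4 hold.*

*(a) Suppose (C) holds, with common value $H^\star$. For every $\theta\in(1/2,1]$ and all admissible $A$ and $\gamma$, the limit law is $\pi_b$ with $b(h)=H^\star h$. The centralized method (5) has the same limit law and the same first-order MSD. If moreover $\mathbb K=\mathcal T$, this law is Gaussian and*

$$\mathrm{MSD}_k=\frac\mu{2N}\operatorname{Tr}\big((H^\star)^{-1}R\big)+o(\mu).$$

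*(b) Suppose (C) fails but holds locally, $R$ is positive definite on $\mathcal T$, and $A$ is symmetric. Then one can add linear terms to the $J_k$, without changing $J$, so that the following holds for $\theta=1$ and every sufficiently small $\gamma$. For all sufficiently small $\varepsilon>0$, the matrices $A$ and $(1-\varepsilon)I+\varepsilon A$ give different limit laws.*

*Proof.* See Appendix C. ∎

Part (a) shows that, under (C), one local penalty step is as good to first order as an exact projection onto the global feasible set. Part (b) shows that (C) cannot be dropped. The next section shows how large the effect can be.

## VI. An Example with One Redundant Constraint

Let $w=(x,y)\in\mathbb R^2$ and $N\ge3$.

- Agent 1 holds the half-plane $g_1(w)=-y\le0$.
- Agent 2 holds the disc of radius $1/\kappa$ centered at $(0,1/\kappa)$. The function $g_2$ is the signed distance to its boundary, convexly smoothed near the center.
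- The other agents have no constraints.
- All costs equal $\frac12\|w\|^2$, except that $J_3(w)=\frac12\|w\|^2+Fy$ with $F>0$.
- The noise is additive, independent across agents, and standard Gaussian in the $x$-direction. It has no $y$-component.

The disc lies inside the half-plane, so agent 1's constraint is redundant. We have $\delta_p=1$. We take $\theta=\gamma=1$, which makes the penalty steps local projections.

**Theorem 4 (Unbounded effect of topology).** *Arrange the agents on a path with link weights $1/3$, and let $m=\lim_{\mu\to0}\mathrm{MSD}_k/\mu$.*

*(a) For the order $3,2,4,\dots,N,1$, the constant $m$ equals the centralized value $m_{\rm c}=1/(2N+2\kappa F)$.*

*(b) For the order $3,1,4,\dots,N,2$ and all sufficiently large $\kappa$,*

$$m\ge2F\sqrt{N-2}\ m_{\rm c}.$$

*(c) There is a two-agent problem with the same constraints for which two noise laws with equal covariance give different values of $m$.*

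*Proof.* Here $w^\star=0$, the cone $\mathbb K=\mathcal T$ is the $x$-axis, and $R=N$. Also $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=F\}$ and $q(h)=(0,\kappa h^2/2)$. Let $t(h)=\hat\lambda_2(q(h))$ be the load carried by the disc. The stationary density of the scalar equation (9) is proportional to

$$\exp\Big(-2\int_0^{|h|}\big(N+\kappa\,t(z)\big)z\,dz\Big).\tag{12}$$

Lowering $t$ multiplies (12) by a nondecreasing function of $|h|$, and therefore raises the second moment.

Since $\sigma_{\mathcal V}=0$, Theorem 2 gives $\hat\lambda=\lambda^{\rm el}$. The last two terms of $\mathcal E$ cancel. The injected currents are $F(e_3-e_1)+\lambda_2(e_1-e_2)$, where the $e_j$ are the coordinate vectors of $\mathbb R^N$. In terms of the effective resistances $r_{jk}=(e_j-e_k)^{\mathsf T}L^+(e_j-e_k)$, maximizing over $\lambda_2$ gives, on any symmetric network,

$$t(h)=\min\Big\{F,\ \frac{\kappa h^2+F(r_{12}+r_{13}-r_{23})}{2r_{12}}\Big\}.\tag{13}$$

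(a) In this order $r_{13}=r_{12}+r_{23}$, so $t\equiv F$ and (12) is Gaussian with variance $m_{\rm c}$. The centralized method depends only on the disc. Theorem 3(a), applied to that single constraint, gives the same value.

(b) In this order $r_{23}=r_{12}+r_{13}$ and $r_{12}=3(N-2)$, so $t(h)\le\kappa h^2/(2r_{12})$. Thus $m$ is at least the second moment of the density proportional to $\exp(-Nh^2-\kappa^2h^4/(4r_{12}))$. Rescaling $h$ by $\sqrt\kappa$ gives

$$\liminf_{\kappa\to\infty}\frac m{m_{\rm c}}\ge\frac{4\,\Gamma(3/4)}{\Gamma(1/4)}F\sqrt{r_{12}}>2.3\,F\sqrt{N-2}.$$

(c) Take $N=2$, all weights $1/2$, $J_1=\frac12\|w\|^2-y$ and $J_2=\frac12\|w\|^2+2y$. Then $\lambda_1+\lambda_2=1$ on $\Lambda$, and (12) still applies. Give agent 1 an additional independent noise $z_i$ of unit variance in the $y$-direction.

After one step of (6), both agents hold the same scalar $y_i\ge0$, and from then on $\lambda_{1,i}=(z_i-1-y_{i-1})_+$. If $z_i=\pm1$ with equal probabilities, then $\hat\lambda_1=0$ and $t\equiv1$. If $z_i$ is Gaussian, then $\hat\lambda_1(q)>0$ for every $q$. In that case $t<1$ everywhere, and $m$ is strictly larger. ∎

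**Remark 1.** The singular noise covariance is not essential. With standard Gaussian noise in both coordinates, (11) shows that $t$ differs from (13) by at most $\sqrt N$. The same comparison then shows that the ratio between the two paths is still unbounded as $F$ and $\kappa$ grow.

**Remark 2.** At a given step-size, exact degeneracy is not needed. By the contraction in Section IV-A, adding linear terms of size $\varepsilon$ to the costs moves the stationary iterates by $O(\varepsilon)$ in $L^2$. It also moves $w^\star$ by $O(\varepsilon)$. The gap therefore persists when $\varepsilon$ is a small multiple of $\sqrt\mu$. This includes problems in which only the disc is active.

**Remark 3.** For $1/2<\theta<1$, the example has $\lambda^\dagger=(F/2,F/2)$, so $m=1/(2N+\kappa F)$ on every network. In this range the topology has no first-order effect, but the redundant constraint still causes a loss.

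## VII. Conclusion

We determined the first-order steady-state law of penalized diffusion with quadratic penalties, for $1/2<\theta\le1$, without assuming unique multipliers or strict complementarity. The equivalence with centralized learning holds when all multipliers induce the same curvature. When they do not, the location of the constraints in the network can change the leading term of the error by an arbitrarily large factor. The results are asymptotic for a fixed network. We have not obtained a rate for the remainder or treated the boundary exponent $\theta=1/2$.

## Appendix A: Proof of Lemma 1

Apply the last two lines of (6) to two inputs $(\xi,q)$ and $(\xi',q')$, and let $\Delta$ denote differences. We have

$$\Delta\lambda_l\,(n_l^{\mathsf T}\Delta\xi_k+\Delta q_l)\ge(\Delta\lambda_l)^2/\gamma,\qquad\|u(\Delta\lambda)\|^2\le\delta_p\|\Delta\lambda\|^2.$$

With $\chi=\xi-u(\lambda)$, it follows that the outputs satisfy

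$$\|\Delta y\|^2\le\|\Delta\xi\|^2-\omega\|\Delta\lambda\|^2+2\Delta\lambda^{\mathsf T}\Delta q-(1-\rho^2)\|\Delta\chi_\perp\|^2.\tag{14}$$

*Existence of an invariant law.* Let $\lambda^\circ\in\Lambda$ be positive on $\mathcal S$. For $z\in\mathcal V$,

$$s^{\mathsf T}z=\sum_l\lambda_l^\circ\big(|n_l^{\mathsf T}z|-2(n_l^{\mathsf T}z)_+\big)\ge c\|z\|-C\sum_{l\in\mathcal S}(n_l^{\mathsf T}z)_+.$$

Since $q\ge0$, we have $n_l^{\mathsf T}\xi_{k,i}\le\lambda_{l,i}/\gamma$. Hence both $\|(y_{i-1})_\perp\|$ and $(n_l^{\mathsf T}\bar y_{i-1})_+$ are at most $C\Theta_i$, where

$$\Theta_i=\|(\chi_i)_\perp\|+\|\lambda_i\|+\|\xi_i-y_{i-1}\|.$$

It follows that $\sum_ks_k^{\mathsf T}y_{k,i-1}\ge c\|y_{i-1}\|-C\Theta_i$. Also,

$$\mathbb E\big[\|\xi_i\|^2\mid y_{i-1}\big]\le\|y_{i-1}\|^2-2\sum_ks_k^{\mathsf T}y_{k,i-1}+C.$$

Now use (14) with $(\xi',q')=(0,0)$. Its negative quadratic terms absorb the terms that are linear in $\|\lambda_i\|$ and $\|(\chi_i)_\perp\|$. We obtain

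$$\mathbb E\big[\|y_i\|^2\mid y_{i-1}\big]\le\|y_{i-1}\|^2-c\|y_{i-1}\|+C(1+\|q\|^2).$$

The time-averaged laws are therefore tight. The update is continuous, so any weak limit is invariant. Its first moment is at most $C(1+\|q\|^2)$.

Define $\hat\lambda(q)$ as the mean of $\lambda_i$ under such a law. The mean increment of $\bar y_i$ is zero and $Qs=s$. Hence $s+\sum_l\hat\lambda_ln_l=0$, that is, $\hat\lambda(q)\in\Lambda$.

*The estimate (7).* For two runs with the same $q$ and the same noise, (14) gives $\omega\sum_i\|\Delta\lambda_i\|^2\le\|\Delta y_0\|^2$. Take the second run stationary and apply the Cauchy–Schwarz inequality.

*Dependence on $q$.* Start two runs at zero with the same noise and different shifts. Sum (14), take expectations, and use Jensen's inequality and (7). This gives $\omega\|\Delta\hat\lambda\|^2\le2\Delta\hat\lambda^{\mathsf T}\Delta q$, so $\hat\lambda$ is monotone and Lipschitz. ∎

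## Appendix B: Proof of Theorem 1

We work with the stationary version of (4). We write $X=O_*(a)$ if, for every $r$, $\|X\|_r\le C_ra$ for all sufficiently small $\mu$. In this appendix,

$$\lambda_{l,i}=\eta\,g_l(\zeta_{k,i})_+,\qquad l\in\mathcal L_k.$$

We repeatedly use Hoffman's bound [18]: the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints.

### A. The Penalty Step

Let $T_k=I-\mu\eta\nabla p_k$. By convexity, $(\nabla p_k(x)-\nabla p_k(x'))^{\mathsf T}(x-x')$ is at least $\sum_{l\in\mathcal L_k}(g_l(x)_+-g_l(x')_+)^2$. By cocoercivity, it is also at least $\|\nabla p_k(x)-\nabla p_k(x')\|^2/\delta_p$. Hence

$$\|T_kx-T_kx'\|^2\le\|x-x'\|^2-c\mu\eta\sum_{l\in\mathcal L_k}\big(g_l(x)_+-g_l(x')_+\big)^2.\tag{15}$$

Convexity and the bound $\|\nabla p_k(x)\|^2\le2\delta_pp_k(x)$ similarly give

$$\|T_kx-x'\|^2\le\|x-x'\|^2+2\mu\eta\sum_{l\in\mathcal L_k}g_l(x)_+\,g_l(x')_+.\tag{16}$$

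### B. Distance to the Penalized Minimizer

Let $w^o$ minimize $J+\eta\sum_kp_k$, and put $\lambda_l^o=\eta g_l(w^o)_+$. For any $\lambda\in\Lambda$, the optimality conditions at $w^o$ and $w^\star$ give

$$N\nu\|w^o-w^\star\|^2\le\sum_l(\lambda_l-\lambda_l^o)\big(g_l(w^o)-g_l(w^\star)\big)\le\frac{(\lambda-\lambda^o)^{\mathsf T}\lambda^o}\eta.\tag{17}$$

Thus $\|\lambda^o\|\le\|\lambda^\dagger\|$ and $w^o\to w^\star$. For large $\eta$, the vector $\lambda^o$ is supported on $\mathcal A$, and Hoffman's bound gives $\operatorname{dist}(\lambda^o,\Lambda)\le C\|w^o-w^\star\|$. Inserting the nearest multiplier into (17), we obtain

$$\|w^o-w^\star\|\le C/\eta,\qquad\lambda^o\to\lambda^\dagger.\tag{18}$$

Let $e_{k,i}=\zeta_{k,i}-w^o$ and $e'_k=T_k\zeta_{k,i}-T_kw^o$. The vector $f^o$ with blocks

$$f_k^o=\nabla J_k(w^o)+\eta\sum_ja_{jk}\nabla p_j(w^o)$$

is bounded and has zero block sum. By the mean-value theorem,

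$$e_{i+1}=d_i-\mu v_{i+1}(w_i),\qquad d_i=(I-\mu\mathcal H_i)(A^{\mathsf T}e'-\mu f^o)+O(\mu^2),$$

where $\nu I\le\mathcal H_i\le\delta I$. The term $f^o$ affects only the disagreement component, and

$$(\rho\|e'_\perp\|+\mu\|f^o\|)^2\le\|e'_\perp\|^2+C\mu^2.$$

Together with (15), this yields

$$\|d_i\|^2\le(1-\mu\nu)\|e_i\|^2-c\frac\mu\eta\|\lambda_i-\lambda^o\|^2+C\mu^2.\tag{19}$$

The noise is conditionally centered, and its conditional $L^r$ norm is at most $C_r(1+\|e_i\|)$. A second-order expansion of $\|\cdot\|^{2m}$ and Young's inequality give, for each integer $m\ge1$ and small $\mu$,

$$\mathbb E\|e_{i+1}\|^{2m}\le(1-\mu\nu/2)\,\mathbb E\|e_i\|^{2m}+C_m\mu^{m+1}.$$

Start from a deterministic point and pass to the stationary law by Fatou's lemma. Then take expectations in (19). We find

$$e_i=O_*(\sqrt\mu),\qquad\mathbb E\|\lambda_i-\lambda^o\|^2\le C\mu\eta.\tag{20}$$

The first bound also holds for $w_{k,i}-w^o$.

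If $s\ne0$, then $\lambda^\dagger\ne0$. Since the $g_l$ are Lipschitz, $\|w^o-w^\star\|\ge c\|\lambda^o\|/\eta$. With (18) and (20), this proves part (b).

From now on $\theta>1/2$. Then $w_{k,i}-w^\star$ and $\zeta_{k,i}-w^\star$ are $O_*(\sqrt\mu)$.

### C. Bounded Multipliers

Let $\mathbb W_1$ be the intersection of $\mathbb W$ with the unit ball around $w^\star$. We need the error bound (compare [19])

$$\operatorname{dist}(x,\mathbb W_1)\le C\Big(\sum_lg_l(x)_++(\|x-w^\star\|-1)_+\Big).\tag{21}$$

To prove it, first project $x$ onto the affine constraints, using Hoffman's bound. Let $a$ be the largest remaining violation, including that of the ball. It is at most a constant times the right side of (21). Choose a Slater point inside the ball, with margin $a_0>0$. Moving the fraction $a/(a+a_0)$ of the way towards it reaches $\mathbb W_1$. This move has length at most $a(2+a)/(a+a_0)\le Ca$.

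Let $D$ denote distance to $\{\mathbb 1\otimes x:x\in\mathbb W_1\}$. By (15) and Assumption 3,

$$D(w_i)^2\le D(\zeta_i)^2-c\mu\eta\big(\|\lambda_i\|/\eta+\|(\psi_i)_\perp\|\big)^2.$$

By (21),

$$D(\zeta_i)\le C\big(\|\lambda_i\|/\eta+\|(\psi_i)_\perp\|+\|\bar\zeta_i-w^\star\|^2\big).$$

Combining these two bounds and taking square roots gives

$$D(w_i)\le(1-c\mu\eta)D(\zeta_i)+C\mu\eta\|\bar\zeta_i-w^\star\|^2.$$

Also $D(\zeta_i)\le D(w_{i-1})+O_*(\mu)$. By stationarity, $D(w_i)$ and $D(\zeta_i)$ are $O_*(1/\eta)$.

Now $\|\lambda_i\|\le C\eta D(\zeta_i)$, and consequently $\|(w_i)_\perp\|\le\rho\|(w_{i-1})_\perp\|+O_*(\mu)$. Therefore

$$\lambda_i=O_*(1),\qquad(w_i)_\perp=O_*(\mu).\tag{22}$$

### D. Confinement to the Critical Cone

Let $Z_i$ be the distance from $w_i$ to $\{\mathbb 1\otimes(w^\star+d):d\in\mathbb K\}$. We claim that

$$Z_i=O_*(1/\eta).\tag{23}$$

Let $x=w^\star+d$ attain $Z_{i-1}$. Then $d=O_*(\sqrt\mu)$, $s^{\mathsf T}d=0$, and $g_l(x)_+\le C\|d\|^2$ for every $l$. By (22),

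$$\sum_k\nabla J_k(w_{k,i-1})^{\mathsf T}(w_{k,i-1}-x)=s^{\mathsf T}(\bar w_{i-1}-w^\star)+O_*(\mu).$$

Hoffman's bound for $\mathbb K$ and the existence of a multiplier give, for all $z$,

$$s^{\mathsf T}z\ge c\operatorname{dist}(z,\mathbb K)-C\sum_{l\in\mathcal A}(n_l^{\mathsf T}z)_+.$$

For $z=\bar w_{i-1}-w^\star$ and $l\in\mathcal A$, we have $n_l^{\mathsf T}z\le g_l(\bar w_{i-1})\le CD(w_{i-1})$. Expanding the gradient step and applying (16), we obtain

$$Z_i^2\le Z_{i-1}^2-c\mu Z_{i-1}-2\mu\,v_i(w_{i-1})^{\mathsf T}(w_{i-1}-\mathbb 1\otimes x)+O_*(\mu/\eta).$$

Raise this to the power $m$ and take expectations. The terms $\mathbb EZ^{2m}$ cancel by stationarity, and the first-order noise term has mean zero. Put $\varrho=\|Z_i\|_{2m-1}$. Hölder's inequality and $\mu\le C/\eta$ give

$$\varrho^{2m-1}\le C_m\sum_{j=1}^{2m-1}\varrho^{2m-1-j}\eta^{-j}.$$

Hence $\varrho\le C_m/\eta$, which proves (23).

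Define $h_i=P(\bar w_i-w^\star)/\sqrt\mu$. By (22) and (23), each of

$$\operatorname{dist}(h_i,\mathbb K),\qquad\frac{w_{k,i}-w^\star}{\sqrt\mu}-h_i,\qquad\frac{\zeta_{k,i}-w^\star}{\sqrt\mu}-h_i,\qquad\frac{\|\zeta_{k,i}-w^\star\|^2}{\sqrt\mu}\tag{24}$$

is $O_*(\mu^{\theta-1/2})$. Fix a horizon $T$, and let $\epsilon_\mu$ be the largest norm of these quantities over $k$ and $0\le i\le T/\mu$. A union bound with a high moment shows that $\epsilon_\mu\to0$ in probability. If $\mathcal T=\{0\}$, the proof is complete.

### E. The Slow Recursion

Average (4) over the agents, apply $P$, and expand around $w^\star$. Recall that $Ps=0$ and $Pn_l=0$ for $l\in\mathcal S$. The result is

$$h_i=h_{i-1}-\frac\mu N\big[H(\lambda_i)h_{i-1}+r_i\big]-\frac{\sqrt\mu}N\sum_kPv_{k,i}(w_{k,i-1})-\frac{\sqrt\mu}N\sum_{l\in\mathcal A\setminus\mathcal S}\lambda_{l,i}Pn_l.\tag{25}$$

The remainder $r_i$ has three parts.

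- The Taylor remainders and the errors (24) tend to zero in $L^2$.
- An inactive constraint is violated with probability $O(\mu^r)$ for every $r$, so its contribution also tends to zero in $L^2$.
- The terms $\lambda_{l,i}PG_lh_{i-1}$ with $l\in\mathcal A\setminus\mathcal S$ are $O_*(1)$.

Take expectations in (25), and take the inner product with $h^\circ$ from Fact 1. Stationarity gives

$$\mathbb E\lambda_{l,i}\le C\sqrt\mu,\qquad l\in\mathcal A\setminus\mathcal S.\tag{26}$$

By (22) and interpolation, these multipliers tend to zero in every $L^r$. Hence $\|r_i\|_2\to0$.

### F. Averaging the Multipliers

We show that

$$\sup_{t\le T}\Big\|\mu\sum_{1\le i\le t/\mu}\big[H(\lambda_i)h_{i-1}-b(h_{i-1})\big]\Big\|\to0\quad\text{in probability}.\tag{27}$$

For $\theta<1$ this follows from (18) and (20), because $\mu\eta\to0$.

Let $\theta=1$, and consider a block $i=1,\dots,n$ with $n$ fixed. Put

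$$y_{k,i}=Q(w_{k,i}-w^\star)/\mu,\qquad\xi_{k,i}=Q(\zeta_{k,i}-w^\star)/\mu.$$

These are $O_*(1)$ by (23). Within the block, $h_i-h_0=O_*(\sqrt\mu)$. Taylor's formula therefore gives, for $l\in\mathcal S\cap\mathcal L_k$,

$$\lambda_{l,i}=\gamma\big(n_l^{\mathsf T}\xi_{k,i}+q_l(h_0)\big)_++o(1)\quad\text{in }L^2.$$

The other multipliers tend to zero. Thus $(y_i,\lambda_i)$ satisfies (6) with $q=q(h_0)$, up to errors that vanish in $L^2$. The update (6) is Lipschitz. So, over the block, $\lambda_i$ differs by $o(1)$ from the multipliers of the exact recursion started at $y_0$.

The noise in the block is independent of the past. By (7), the conditional expectation of the block sum

$$\sum_{i=1}^n\big[H(\lambda_i)h_{i-1}-b(h_{i-1})\big],$$

given the past, has $L^1$ norm at most $C\sqrt n+o(1)$.

There are at most $T/(\mu n)$ complete blocks. Their conditional expectations contribute at most $CT/\sqrt n+o(1)$ to the mean of (27). Their centered parts form a martingale, which contributes $O(\sqrt{\mu n})$ by Doob's inequality. An incomplete block is negligible by the moment bounds. Letting $\mu\to0$ and then $n\to\infty$ proves (27).

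### G. Passage to the Limit

Define $h^\mu(t)=h_{\lfloor t/\mu\rfloor}$ and

$$\ell^\mu(t)=\frac{\sqrt\mu}N\sum_{1\le i\le t/\mu}\ \sum_{l\in\mathcal A\setminus\mathcal S}\lambda_{l,i}Pn_l,\qquad x^\mu=h^\mu+\ell^\mu.$$

Let $V^\mu(t)$ be the same sum without the vectors $Pn_l$. By (26), $\mathbb EV^\mu(T)\le CT$.

By Assumption 4 and Doob's inequality, the noise in (25) may be evaluated at $w^\star$ with a uniformly vanishing cumulative error. With (27), this gives

$$x^\mu(t)=h_0-\frac1N\int_0^tb(h^\mu(\tau))\,d\tau+\frac1N\beta^\mu(t)+o(1),\tag{28}$$

uniformly in probability. Here $\beta^\mu$ is independent of $h_0$ and converges to $\beta$ by Donsker's theorem. The integrand is bounded in $L^2$, so $x^\mu$ is tight and its limits are continuous.

Pass to a subsequence and use the Skorokhod representation. We may assume that, almost surely, $x^\mu\to x$ and $\beta^\mu\to\beta$ uniformly, $\epsilon_\mu\to0$, and $V^\mu(T)$ stays bounded.

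For a closed convex cone with nonempty interior, every continuous path $x$ starting in the cone has a unique normal reflection $z=x-\ell$, with $\ell$ continuous, of bounded variation, and $\ell(0)=0$ [16]. We show that $h^\mu\to z$.

If $\lambda_{l,i}>0$ for some $l\in\mathcal A\setminus\mathcal S$, then $g_l(\zeta_{k,i})>0$, and so $n_l^{\mathsf T}h_i\ge-C\epsilon_\mu$ by (24). Also $n_l^{\mathsf T}z\le0$ and $\operatorname{dist}(h^\mu,\mathbb K)\le\epsilon_\mu$. Therefore

$$(h^\mu-z)^{\mathsf T}d\ell^\mu\ge-C\epsilon_\mu\,dV^\mu,\qquad(z-h^\mu)^{\mathsf T}d\ell\ge-\epsilon_\mu\,d|\ell|.$$

Put $\Delta=\ell^\mu-\ell=(x^\mu-x)-(h^\mu-z)$. Using right-continuous values at the jumps,

$$\|\Delta(t)\|^2\le2\int_0^t\Delta^{\mathsf T}d\Delta\le C\Big(\sup_{[0,T]}\|x^\mu-x\|+\epsilon_\mu\Big)\big(V^\mu(T)+|\ell|(T)\big)\to0.$$

Thus $h^\mu\to z$ uniformly. By (28), $z$ solves (9), with $z(0)$ independent of $\beta$.

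The law of $z(T)$ equals that of $z(0)$. The time-$T$ transition of (9) is a strict contraction in $W_2$, so this law is $\pi_b$. Every subsequence therefore has the same limit. Finally, (24) transfers the convergence to each agent, and $h_i=O_*(1)$ gives convergence of second moments. ∎

## Appendix C: Proof of Theorem 3

### A. Equivalence with the Centralized Method

Since $\lambda^\dagger$ and $\hat\lambda(q)$ belong to $\Lambda$, condition (C) makes (8) equal to $H^\star h$. If $\mathbb K=\mathcal T$, the stationary covariance $\Sigma$ solves $H^\star\Sigma+\Sigma H^\star=R/N$, which gives the trace formula.

For (5), we check the inputs to Appendix B, with $1/\eta$ replaced by $\mu$. The noiseless map is a contraction that fixes $w^\star$. The moment argument of Appendix B-B gives $w_i-w^\star=O_*(\sqrt\mu)$.

Let $\zeta_i$ be the point being projected, and write $\zeta_i-w_i=\mu U_i/N$. Since $w_{i-1}$ is feasible, $U_i=O_*(1)$. The inequality

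$$\|w_i-x\|^2\le\|\zeta_i-x\|^2+\frac{2\mu}N\|U_i\|\operatorname{dist}(x,\mathbb W),$$

together with (21), replaces (16). Appendix B-D then gives $Z_i=O_*(\mu)$.

Suppose $\|w_i-w^\star\|<1$. By (21), $w_i$ locally minimizes $-U_i^{\mathsf T}x+C\|U_i\|\sum_lg_l(x)_+$. Hence

$$U_i=\sum_l\lambda_{l,i}\nabla g_l(w_i),\qquad0\le\lambda_{l,i}\le C\|U_i\|,\qquad\lambda_{l,i}\,g_l(w_i)=0.$$

The complementary event has probability $O(\mu^r)$ for every $r$ and is absorbed into the remainder. Thus (25), (26) and the boundary inequalities of Appendix B-G hold.

It remains to prove (27). By (3), $H(\lambda_i)-H^\star$ is a linear function of $s+\sum_{l\in\mathcal S}\lambda_{l,i}n_l$. Apply $Q$ to (5) and put $y_i=Q(w_i-w^\star)/\mu=O_*(1)$. Then

$$\sum_{i=1}^n\Big(s+\sum_{l\in\mathcal S}\lambda_{l,i}n_l\Big)=N(y_0-y_n)-\sum_{i=1}^n\sum_kQv_{k,i}(w^\star)+o(1).$$

The right side has $L^2$ norm at most $C\sqrt n+o(1)$. This is the block estimate required in Appendix B-F, and part (a) follows.

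### B. Different Curvatures Give Different Laws

Let $R$ be positive definite on $\mathcal T$. Suppose two linear drifts $H_1h$ and $H_2h$, with symmetric positive definite matrices, have the same stationary law $\pi$. We show that $H_1=H_2$.

By the occupation-time formula, $\pi$ gives no mass to any hyperplane. For each stationary process, define the vector measure

$$\mathsf m_j(B)=\mathbb E\int_0^1\mathbf 1\{h_t\in B\}\,d\ell_t.$$

It has finite variation, as one sees by taking the inner product of (9) with $h^\circ$. Put $\mathsf m=N(\mathsf m_2-\mathsf m_1)$. Subtracting the two Itô formulas gives

$$\int\nabla\varphi^{\mathsf T}(H_1-H_2)h\,d\pi=\int\nabla\varphi^{\mathsf T}d\mathsf m,\qquad\varphi\in C_c^\infty(\mathcal T).\tag{29}$$

For $l\in\mathcal A\setminus\mathcal S$, take $\varphi(h)=\varepsilon\varphi_0(h)\varphi_1(n_l^{\mathsf T}h/\varepsilon)$. Here $\varphi_0$ and $\varphi_1$ are smooth and compactly supported, with $\varphi_1'(0)=1$. Letting $\varepsilon\to0$ shows that $n_l^{\mathsf T}\mathsf m$ vanishes on the face $\{n_l^{\mathsf T}h=0\}$.

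At each boundary point, the density of $\mathsf m$ lies in the span of the vectors $Pn_l$ of the faces through that point. It is also orthogonal to these vectors, so $\mathsf m=0$.

Now use cutoffs of $\frac12h^{\mathsf T}(H_1-H_2)h$ in (29). This gives $\int\|(H_1-H_2)h\|^2d\pi=0$, and hence $H_1=H_2$.

### C. Construction of the Two Networks

Since (C) fails, there is $\lambda'\in\Lambda$ with $H(\lambda')\ne H(\lambda^\dagger)$. Let $\pi'$ and $\pi^\dagger$ be the stationary laws for these two linear drifts. They are different, by the previous subsection.

Add linear terms to the costs so that $Qs_k=-u_k(\lambda')$ for every $k$. These terms sum to zero because $\lambda'\in\Lambda$. Now $f(\lambda)=u(\lambda-\lambda')$.

For the matrix $A$, let $\gamma\to0$. The term $\|\lambda\|^2/(2\gamma)$ dominates $\mathcal E$, so $\lambda^{\rm el}(q)\to\lambda^\dagger$ for each $q$. By (10), (11), Fact 1 and dominated convergence, the limit law tends to $\pi^\dagger$ in $W_2$.

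For the matrix $(1-\varepsilon)I+\varepsilon A$, the first term of $\mathcal E$ is multiplied by $1/\varepsilon$. Fix $\gamma$ and let $\varepsilon\to0$. Comparing the maximizer with $\lambda'$, at which this term vanishes, shows that $u(\lambda^{\rm el}(q))\to u(\lambda')$.

Because (C) holds locally, $H(\lambda)$ is an affine function of $u(\lambda)$. Hence $H(\lambda^{\rm el}(q))\to H(\lambda')$. The bound (11) does not depend on the combination matrix. By (10), the $W_2$-distance from the limit law to $\pi'$ therefore has limit superior at most $C\sqrt\gamma$ as $\varepsilon\to0$.

Since $\pi'\ne\pi^\dagger$, the two limit laws differ when $\gamma$, and then $\varepsilon$, is small enough. ∎
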